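# EXACT RISK AND OPTIMAL PAIRING IN BIVARIATE WAVELET THRESHOLDING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Fryzlewicz (2007) bounded the risk of two bivariate hard thresholding estimators, BABTE and BITUP, over Besov balls $b^\nu_{p,q}(C)$ by a multiple of $(\log n)^{3/2}n^{-2\nu/(2\nu+1)}$. He left open the size of the gain over univariate thresholding, and whether it is optimal. For Gaussian noise of known variance and $\nu>\max(0,1/p-1/2)$, we find the asymptotic maximum risk of BITUP, constant included. It has order $(\log n/n)^{2\nu/(2\nu+1)}$ and lies between $2/3$ and $1$ times that of universal hard thresholding. BABTE obeys a bound of the same order, and this order is exact if both wavelets have more than $\nu$ vanishing moments. We then propose pairing the coefficients in cycles of three. Consider all estimators that keep a coefficient near zero whenever it and a prescribed partner both vanish. Among these, the new rule has asymptotically the smallest maximum risk, for $p\ge2$ with arbitrary partners and for $p<2$ with partners from the same scale. No essentially different pairing matches it on all balls.

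*Key words and phrases:* Adaptation, Besov ball, exact constant, hard thresholding, nonparametric regression, vertex packing.

## 1. Introduction

Suppose that a function $f$ is observed at $n=2^J$ equally spaced points,
$$X_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ and $\sigma$ is known. A periodic orthonormal Discrete Wavelet Transform (DWT) turns (1.1) into
$$Y_{j,k}=d_{j,k}+\varepsilon_{j,k},\qquad j=0,\dots,J-1,\quad k=1,\dots,2^j,\tag{1.2}$$
together with one smooth coefficient, which all our algorithms leave unchanged. The risk $\mathrm{MSE}(f,\hat f)=n^{-1}\sum_iE\{\hat f(i/n)-f(i/n)\}^2$ can be computed in either domain.

Univariate hard thresholding (Donoho and Johnstone (1994)) keeps $Y_{j,k}$ when it exceeds $\sigma(2\log n)^{1/2}$ in absolute value. Fryzlewicz (2007) based this decision on $Y_{j,k}$ and a second Gaussian variable. His BABTE algorithm takes that variable from another wavelet basis. His BITUP algorithm takes the parent coefficient, as did Sendur and Selesnick (2002). His Theorems 4.1 and 5.2 bound both risks by a multiple of $(\log n)^{3/2}n^{-2\nu/(2\nu+1)}$ when $\nu>1/p$. He remarked that these bounds reveal neither the magnitude of the gain over other algorithms nor whether the gain is optimal in any sense.

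The related theory known to us does not settle these questions. Universal thresholding has the rate $(\log n/n)^{2\nu/(2\nu+1)}$ (Donoho, Johnstone, Kerkyacharian and Picard (1995)), and Cai (1999, 2002) obtained rates for thresholding in blocks. The closest result to our lower bounds is that of Cai (2008): adaptive term-by-term rules must lose this logarithmic factor, and avoiding it requires pooling at least of order $\log n$ coefficients. Autin, Freyermuth and von Sachs (2011) compared tree-structured rules through their maxisets. All these results hold up to constants, and a constant is what separates bivariate from univariate thresholding.

In this paper we determine that constant, and the best way to choose the pairs. Section 2 introduces three extremal problems, and Section 3 gives generic risk bounds. Section 4 lowers the power of the logarithm for BABTE to $2\nu/(2\nu+1)$. Section 5 gives the exact asymptotic risk of BITUP, also when its shifts are chosen from the data within a bounded range. Section 6 proposes a new pairing and proves its optimality among *quiet* estimators. These may use all the data, but must keep a coefficient near zero when it and its partner both vanish. Proofs are in the Appendix.

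The restriction to quiet estimators matters. Procedures that tune themselves to a whole scale attain $n^{-2\nu/(2\nu+1)}$ (Johnstone and Silverman (2005)), even with the minimax constant (Zhang (2005)). We do not improve on their risk. Theorem 6.2 shows that no quiet estimator can, and hence that they are not quiet. We also do not treat the translation-invariant versions of the algorithms.

## 2. Motivation and preliminaries

Let $(Y,Z)$ be bivariate normal with mean $(d,d')$, variances $\sigma^2$ and correlation $\rho\in(-1,1)$. The bivariate hard thresholding estimator of $d$ is
$$\hat d^B(t)=Y\,I(Q>t^2),\qquad Q=\frac{Y^2-2\rho YZ+Z^2}{\sigma^2(1-\rho^2)}.\tag{2.1}$$
Its behaviour depends on
$$\delta^2=d^2+\frac{(d'-\rho d)^2}{1-\rho^2}\le\frac{d^2+d'^2}{1-|\rho|}.\tag{2.2}$$
For the univariate estimator we put $Q=Y^2/\sigma^2$ and $\delta=|d|$.

We write $\lambda=(j,k)$. A *pairing* is a map $\pi$ on the indices, and corresponds to the choice $Z_\lambda=Y_{\pi(\lambda)}$. The case $\pi(\lambda)=\lambda$ means that $\lambda$ has no partner.

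Let $m_p(d_j)=(2^{-j}\sum_k|d_{j,k}|^p)^{1/p}$, $\beta=\nu+1/2$ and $r=\min(p,2)$. The Besov ball of Fryzlewicz (2007) is
$$b^\nu_{p,q}(C)=\Big\{d:\ \big\|\{2^{\beta j}m_p(d_j)\}_j\big\|_{\ell_q}\le Cn^{1/2}\Big\}.$$
Throughout, $0<p,q\le\infty$ and $\nu>\max(0,1/p-1/2)$. The latter is equivalent to $r\beta>1$. The ball and $\sigma$ are fixed as $n\to\infty$, and $\mathrm{MSE}^*(\hat f)$ denotes the supremum of the risk over the ball.

**Example.** Put $x_\lambda=d_\lambda^2/(\sigma t)^2$. For large $t$, a coefficient is lost essentially when $x_\lambda+x_{\pi(\lambda)}\le1$. If the coefficients form blocks of two, half of them can be lost at full height $x_\lambda=1$. If they form cycles $1\to2\to3\to1$, only a third can. To lose more energy, the signal must move towards $x_1=x_2=x_3=1/2$, which is expensive in $\ell_p$ when $p<2$. These inequalities define a fractional vertex packing polytope; see Nemhauser and Trotter (1974).

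**Three extremal problems.** Let $\kappa$ be the piecewise linear function on $[0,1/2]$ through $(0,0)$, $(1/3,1/3)$ and $(1/2,2^{-r/2})$. It is convex, $\kappa(g)\ge g$, and $\kappa(g)=g$ if $p\ge2$. For $A>0$, define $V^U(A)$, $V^P(A)$ and $V^T(A)$ as the suprema of $\sum_{j\in\mathbb Z}2^jg_j$ over non-negative sequences satisfying, respectively,
$$\begin{aligned}
U:&\quad g_j\le1, &&\|(2^{\beta j}g_j^{1/r})_j\|_{\ell_q}\le A;\\
P:&\quad g_j+g_{j+1}\le1, &&\|(2^{\beta j}g_j^{1/r})_j\|_{\ell_q}\le A;\\
T:&\quad g_j\le1/2, &&\|(2^{\beta j}\kappa(g_j)^{1/r})_j\|_{\ell_q}\le A.
\end{aligned}$$
The letters stand for univariate, parent and triple. For each of them set
$$\mathcal R(t)=\frac{\sigma^2t^2}{n}\,V\Big(\frac{Cn^{1/2}}{\sigma t}\Big).\tag{2.3}$$

**Proposition 2.1.**

(a) *Each $V$ is non-decreasing, $V(2^\beta A)=2V(A)$, $V(aA)\le a^rV(A)$ for $a\ge1$, and $V(A)\asymp A^{1/\beta}$.*

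(b) *We have $V^T\le V^P$ and $\frac23V^U\le V^P\le V^U$. If $q>1/\beta$, then $\sup_AV^P(A)/V^U(A)<1$.*

(c) *If $q=\infty$ and $w=2^{-r\beta}$, then*
$$V^U(A)=\sum_{j\in\mathbb Z}2^j\min(1,A^rw^j),\qquad V^P(A)=\tfrac23V^U\{(1+w)^{1/r}A\}.$$

(d) *If $p\ge2$, then $V^T(A)=\frac12V^U(2^{1/2}A)$.*

By (a), $\mathcal R(t)$ is non-decreasing in $t$ and
$$\mathcal R(t)\asymp C^{2/(2\nu+1)}(\sigma^2t^2/n)^{2\nu/(2\nu+1)}.$$
The ratio of the two sides is periodic in $\log A$, as happens for the minimax risk in Donoho and Johnstone (1998). We use the thresholds
$$t_n=(2\log n)^{1/2},\qquad t_n^*=\{2\log n/(2\nu+1)\}^{1/2}.$$

## 3. Generic bounds for the bivariate estimator

The loss of (2.1) is $(Y-d)^2I(Q>t^2)+d^2I(Q\le t^2)$. We bound the two terms separately.

**Proposition 3.1.** *There is an absolute constant $c$ such that the following hold for all $t\ge1$ and $u>0$, in both the bivariate and the univariate case.*

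(a) $E\{(Y-d)^2I(Q>t^2)\}\le\sigma^2(1+t^2/2)e^{-t^2/2}+c\min(\delta^2,\sigma^2)$.

(b) *If $\delta>\sigma(t+u)$, then $d^2P(Q\le t^2)\le c\,e^{-u^2/4}\min(d^2,\sigma^2t^2)$.*

(c) *If $\delta\le\sigma(t-u)$, then $P(Q>t^2)\le e^{-u^2/2}$.*

Taking $t=t_n$ and $u=t_n^{1/2}$ in (a) and (b) gives the following.

**Corollary 3.1.** *Uniformly in $d$, $d'$ and $\rho$,*
$$E\{\hat d^B(t_n)-d\}^2\le\{1+o(1)\}\min(d^2,2\sigma^2\log n)+c\min(\delta^2,\sigma^2)+\sigma^2\frac{1+\log n}{n}.$$

In Corollary 3.1 of Fryzlewicz (2007), every term carries a factor of order $(\log n)^{3/2}/(1-|\rho|)$. Here $d'$ and $\rho$ enter only through a term with no logarithm.

## 4. Algorithm I: Two bases

BABTE computes (1.2) in two Daubechies bases, giving $Y^{(1)}_{j,k}$ and $Y^{(2)}_{j,k}$ with correlation $\rho_j$. Given $\bar\rho<1$, it applies (2.1) with threshold $t_n$ to each of them, using the other as $Z$, at the scales where $|\rho_j|\le\bar\rho$. At the other scales it thresholds univariately at $t_n$. The inverse transforms give $\hat f^{(1)}$ and $\hat f^{(2)}$, and $\hat f$ is their average.

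**Theorem 4.1.** *Let $\tilde f$ be any of $\hat f^{(1)}$, $\hat f^{(2)}$ and $\hat f$. If $(1-\bar\rho)^{-1}=o\{(\log n)^{2\nu}\}$, then*
$$\sup_{d^{(1)},\,d^{(2)}\in b^\nu_{p,q}(C)}\mathrm{MSE}(f,\tilde f)\le\{1+o(1)\}\,\mathcal R^U(t_n).$$
*If $\bar\rho$ is fixed and both wavelets have more than $\nu$ vanishing moments, the supremum has exact order $(\log n/n)^{2\nu/(2\nu+1)}$.*

Thus $\bar\rho$ disappears from the leading term of the bound, and may tend to one. We do not determine the exact constant for BABTE.

## 5. Algorithm II: Parent coefficients

BITUP applies (2.1) with threshold $t_n$ and the pairing
$$\pi(j,k)=(j-1,\lceil k/2\rceil+\Delta_j),\qquad j\ge1,$$
where locations are read cyclically. It thresholds $Y_{0,1}$ univariately.

We allow $\Delta_j=\Delta_j^0+\hat a_j$. Here the $\Delta_j^0$ are arbitrary preset integers, and the $\hat a_j$ are arbitrary integer-valued functions of the data with $|\hat a_j|\le M$ for a fixed $M$. This includes the data-driven shifts in Section 5.3 of Fryzlewicz (2007), for which no risk bound was given there.

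**Theorem 5.1.** *Let $\hat f^P$ be BITUP and let $\hat f^U$ be univariate hard thresholding at $t_n$. Then*
$$\mathrm{MSE}^*(\hat f^P)=\{1+o(1)\}\,\mathcal R^P(t_n),\qquad \mathrm{MSE}^*(\hat f^U)=\{1+o(1)\}\,\mathcal R^U(t_n).$$

With Proposition 2.1, this gives the magnitude of the gain. Asymptotically, BITUP is never worse than $\hat f^U$ in maximum risk, and saves at most one third. It is strictly better whenever $q>2/(2\nu+1)$. For $q=\infty$, its maximum risk is asymptotically two thirds of that of $\hat f^U$ on the ball of radius $(1+2^{-r\beta})^{1/r}C$.

## 6. Algorithm III: Cycles of three

We call the new algorithm BITCOT (BIvariate Thresholding on Cycles Of Three).

1. At each scale $j$, split the coefficients into consecutive triples. Leave the at most two remaining coefficients unchanged.
2. Within each triple, use the pairing $1\to2\to3\to1$.
3. Set $\hat d_\lambda=Y_\lambda I\{Y_\lambda^2+Y_{\pi(\lambda)}^2>2\sigma^2\log 2^{j+1}\}$, and invert the DWT.

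Scale-dependent thresholds of this size are standard; see Donoho and Johnstone (1995). BITCOT takes $O(n)$ operations and does not use $\nu$, $p$, $q$ or $C$.

### 6.1. Optimality of the BITCOT algorithm

Let each $Z_\lambda$ be a non-random linear combination of $X_1,\dots,X_n$. Call an estimator, which may be any function of all the data, *quiet* for $(Z_\lambda)$ if
$$\sum_\lambda\sup\big\{E_f\hat d_\lambda^{\,2}:\ E_fY_\lambda=E_fZ_\lambda=0\big\}\le n^{o(1)}.\tag{6.1}$$

For a bivariate rule $\hat d_\lambda=\eta_\lambda(Y_\lambda,Z_\lambda)$, with arbitrary measurable $\eta_\lambda$, condition (6.1) holds as soon as $\mathrm{MSE}(0,\hat f)\le n^{-1+o(1)}$. The zero function lies in every ball. Hence *every bivariate rule that attains the minimax rate up to logarithms for all $\nu$ is quiet*. This includes BITUP with preset shifts.

**Theorem 6.1.** *BITCOT is quiet for its pairing, and its maximum risk is $\{1+o(1)\}\mathcal R^T(t_n^*)$.*

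**Theorem 6.2.** *If $\hat f$ is quiet, then $\mathrm{MSE}^*(\hat f)\ge\{\gamma-o(1)\}\,\mathcal R^T(t_n^*)$, where*

(a) *$\gamma=1$ for any pairing if $p\ge2$, and for any pairing within scales if $p<2$;*

(b) *$\gamma=2^{r/2-1}>1/2$ for any pairing;*

(c) *$\gamma=2^{r/2-2}>1/4$ for any auxiliary variables $Z_\lambda$.*

*If $\hat f$ is quiet with no partners, then $\mathrm{MSE}^*(\hat f)\ge\{1-o(1)\}\mathcal R^U(t_n^*)$.*

The pairing and the estimator in Theorem 6.2 may depend on $n$ and on the ball. We do not claim that the factors in (b) and (c) are best possible.

By Proposition 2.1(b), BITCOT is asymptotically at least as good as BITUP on every ball. It is strictly better than every quiet univariate rule when $q>2/(2\nu+1)$. Table 6.1 gives some values. Its last two rows separate the effect of the lower threshold from that of the pairing.

Table 6.1. Leading constants for $p=q=\infty$, with the periodic factor at its maximum, relative to $\hat f^U$.

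| | formula | $\nu=1/2$ | $\nu=1$ | $\nu=2$ |
|---|---|---|---|---|
| BITUP | $\frac23(1+2^{-2\nu-1})^{1/(2\nu+1)}$ | 0.745 | 0.693 | 0.671 |
| Univariate lower bound | $(2\nu+1)^{-2\nu/(2\nu+1)}$ | 0.707 | 0.481 | 0.276 |
| BITCOT | $(4\nu+2)^{-2\nu/(2\nu+1)}$ | 0.500 | 0.303 | 0.158 |

### 6.2. Uniqueness of the pairing

For $p<2$, Theorem 6.2(a) does not cover partners from other scales. The next result shows that no such pairing dominates BITCOT, and that cycles of three are forced.

**Theorem 6.3.** *Fix $\nu>0$ and $p_0\in(1/\beta,2)$. Let $\hat f$ be quiet for an arbitrary pairing $\pi$. Suppose that*
$$\limsup_{n\to\infty}\mathrm{MSE}^*(\hat f)/\mathcal R^T(t_n^*)\le1\quad\text{on }b^\nu_{p_0,q}(C)\text{ for all }q\text{ and }C.$$
*Then, for every sequence $j_n$ with $2^{j_n}\asymp(n/\log n)^{1/(2\nu+1)}$, all but $o(2^{j_n})$ indices of scale $j_n$ lie in three-cycles of $\pi$ contained in that scale. Moreover, $\mathrm{MSE}^*(\hat f)\ge\{1-o(1)\}\mathcal R^T(t_n^*)$ on every ball of smoothness $\nu$.*

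In particular, both blocks of two and parent–child pairs lose to BITCOT on some ball, whatever quiet estimator is built on them.

## Appendix 1. Proofs

By rescaling we take $\sigma=1$. The letter $c$ denotes constants not depending on $n$ or on the signal. Given $t>0$, put
$$A=Cn^{1/2}/t,\qquad N=A^{1/\beta},\qquad W_L=\{j:|j-\log_2N|\le L\}.$$

A sequence that is feasible for $U$, $P$ or $T$ satisfies $g_j\le\min\{1,(N2^{-j})^{r\beta}\}$. So does $g_j=2^{-j}\sum_k\min(d_{j,k}^2/t^2,1)$ for $d$ in the ball, because $\min(y^2,1)\le|y|^r$ and $m_r\le m_p$. Since $r\beta>1$, in either case
$$\sum_j2^jg_j\le cN,\qquad\sum_{j\notin W_L}2^jg_j\le\tau_LN,\tag{A.1}$$
where $c$ and $\tau_L$ depend only on $r\beta$, and $\tau_L\to0$ as $L\to\infty$. In particular, on the ball,
$$\sum_\lambda\min(d_\lambda^2,t^2)\le ct^2N,\qquad\sum_\lambda\min(d_\lambda^2,1)\le cn^{1/(2\nu+1)}.\tag{A.2}$$

For $t=t_n$ or $t_n^*$ we have $N\asymp(n/\log n)^{1/(2\nu+1)}$. Hence $n^{1/(2\nu+1)}$ and all powers of $\log n$ are $o(t^2N)$, and $W_L\subset\{1,\dots,J-1\}$ for large $n$.

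**Proof of Proposition 2.1.** (a) Monotonicity is clear. Shifting $g$ by one place doubles the objective and multiplies the norm by $2^\beta$. Dividing $g$ by $a^r$ preserves the side constraints and divides the norm by at least $a$, since $\kappa$ is convex and $\kappa(0)=0$. The upper bound on $V$ is (A.1). For the lower bound, take $g_j=1/3$ at $j=\lfloor\log_2N\rfloor$ and zero elsewhere.

(b) Feasibility for $T$ implies feasibility for $P$, which implies feasibility for $U$. We use the identity
$$\sum_j2^j(g_j+g_{j+1})=\tfrac32\sum_j2^jg_j.\tag{A.3}$$
Let $g$ be feasible for $U$. By (A.1) we may take it to be finitely supported. Define $g'_j=\min(g_j,1-g'_{j+1})$, working downwards from the end of the support. Then $g'$ is feasible for $P$ and $g'_j+g'_{j+1}\ge g_j$. So (A.3) gives $V^P\ge\frac23V^U$.

For strictness, we may assume by (a) that $1\le A\le2^\beta$. Let $g$ be feasible for $P$ and let $m\ge1$. One of $g_{-m}$ and $g_{-m-1}$ is at most $1/2$. Replacing it by $1$ raises the objective by at least $2^{-m-2}$. The new norm is at most $A(1+2^{-m\beta q})^{1/q}$, or at most $A$ if $q=\infty$. By (a),
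$$V^P(A)+2^{-m-2}\le V^U(A)+c\,2^{-m\beta q}.$$
If $\beta q>1$, a fixed large $m$ gives a positive gap, uniformly in $A$.

(c) The norm constraint is now $g_j\le h_j:=A^rw^j$, which gives $V^U$. For $P$ we have $g_j+g_{j+1}\le\min\{1,(1+w)h_j\}$, and (A.3) gives the upper bound.

Let $j_0$ be the least $j$ with $(1+w)h_j\le1$. Put $g_j=h_j$ for $j\ge j_0$ and $g_j=1-g_{j+1}$ for $j<j_0$. Then $g_{j_0-1}<h_{j_0-1}$, and $g_j=g_{j+2}$ for $j\le j_0-2$. So $g$ is feasible, and it attains equality.

(d) Substitute $2g_j$ for $g_j$. ∎

**Proof of Proposition 3.1.** Let $U=(Z-\rho Y)/(1-\rho^2)^{1/2}$. Then $(Y,U)=\mu+\xi$, where $\xi$ is standard normal, $\|\mu\|=\delta$ and $Q=\|\mu+\xi\|^2$.

The left side of (a) equals
$$H(\mu)=\int_{\|y\|>t}\chi(y-\mu)\,dy,\qquad\chi(v)=v_1^2e^{-\|v\|^2/2}/(2\pi).$$
The function $H$ is even and at most $1$. Its second derivatives are bounded by the $L_1$ norms of those of $\chi$. Hence $H(\mu)\le H(0)+c\min(\delta^2,1)$. Polar coordinates give $H(0)=(1+t^2/2)e^{-t^2/2}$.

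In (b), $Q\le t^2$ implies $\|\xi\|>u$ and $|d|\le t(1+\|\xi\|)$. The left side is therefore at most
$$\min(d^2,t^2)\,E\{(1+\|\xi\|)^2I(\|\xi\|>u)\}.$$
Now apply the Cauchy–Schwarz inequality and $P(\|\xi\|>u)=e^{-u^2/2}$.

In (c), $Q>t^2$ implies $\|\xi\|>u$. The univariate case is the same, with smaller values of $H(0)$ and of the tail probability. ∎

The next lemma bounds the energy lost in the absence of noise. Reducing a thresholding risk to a deterministic problem follows Donoho, Johnstone, Kerkyacharian and Picard (1995).

**Lemma A.1.** *For $d$ in the ball and $t>0$,*
$$\sum_\lambda d_\lambda^2I(\delta_\lambda\le t)\le t^2V(Cn^{1/2}/t).$$
*Here we may take $V=V^U$ for any auxiliary variables, and $V=V^P$ for the BITUP pairing with any shifts. For the BITCOT pairing we may take $V=V^T$, the sum then running over the indices in triples.*

*Proof.* Put $x_\lambda=t^{-2}d_\lambda^2I(\delta_\lambda\le t)\in[0,1]$ for the indices in the sum, and $x_\lambda=0$ otherwise. Let $g_j=2^{-j}\sum_kx_{j,k}$, with $g_j=0$ outside $0\le j<J$. Then
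$$g_j\le2^{-j}\sum_kx_{j,k}^{r/2}\le\{m_p(d_j)/t\}^r,\tag{A.4}$$
so $g$ is feasible for $U$.

For a pairing, $x_\lambda+x_{\pi(\lambda)}\le1$ whenever $\pi(\lambda)\ne\lambda$. This follows from $\delta_\lambda\le t$ if $x_\lambda>0$, and is trivial otherwise. In BITUP each parent has exactly two children, so averaging over scale $j$ gives $g_j+g_{j-1}\le1$.

In BITCOT each triple lies in the polytope with vertices $0$, $e_1$, $e_2$, $e_3$ and $(\frac12,\frac12,\frac12)$. Its mean is thus at most $1/2$, and so $g_j\le1/2$. Let $\ell$ be either affine piece of $\kappa$, extended to $[0,1/2]$. The function
$$\tfrac13\sum_{i=1}^3x_i^{r/2}-\ell\Big(\tfrac13\sum_{i=1}^3x_i\Big)$$
is concave and is non-negative at all five vertices. It is therefore non-negative on the polytope. Average over the scale, using $\ell(0)\le0$ for the remaining indices. This gives $\kappa(g_j)\le2^{-j}\sum_kx_{j,k}^{r/2}$. By (A.4), $g$ is feasible for $T$. ∎

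**Proof of Theorem 4.1.** Let $t=t_n$ and $u=t^{1/2}$. Sum parts (a) and (b) of Proposition 3.1 over the coefficients of either basis. By Lemma A.1 and (A.2),
$$n\,\mathrm{MSE}(f,\hat f^{(l)})\le(t+u)^2V^U(A)+c\log n+c\sum_\lambda\min(\delta_\lambda^2,1)+ce^{-u^2/4}t^2N.$$
Apply (2.2), and then (A.1) with threshold $(1-\bar\rho)^{1/2}$ in each basis. This shows that the sum is at most $c\{n/(1-\bar\rho)\}^{1/(2\nu+1)}=o(t^2N)$. The upper bound follows for $\hat f^{(l)}$, and for $\hat f$ by convexity.

For the lower bound, let both wavelets have at least $m>\nu$ vanishing moments. Put $j_0=\lfloor\log_2N\rfloor$ and
$$f(x)=a\,t\,(2^{j_0}/n)^{1/2}\cos(2\pi2^{j_0}x).$$
The sampled vector has mean zero and period $n2^{-j_0}$. Its scaling coefficients at scale $j_0$ are therefore equal, and $d^{(l)}_{j,k}=0$ for $j<j_0$.

A discrete wavelet vector at scale $j$ has unit norm, is supported on at most $cn2^{-j}$ consecutive points, and annihilates polynomials of degree less than $m$. Taylor's formula gives
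$$|d^{(l)}_{j,k}|\le c\,a\,t\,2^{-(j-j_0)(m+1/2)},\qquad j\ge j_0.$$
For a small fixed $a>0$, both arrays thus lie in the ball, and $\delta_\lambda\le t/2$ for all $\lambda$.

Parts (a) and (c) of Proposition 3.1 now show that
$$\sum_iE\hat f^{(l)}(i/n)^2\le2e^{-t^2/8}\sum_if(i/n)^2+o(t^2N).$$
On the other hand, $\sum_if(i/n)^2=a^2t^22^{j_0-1}\asymp t^2N$. So each $\tilde f$ is negligible in mean square compared with $f$, and its risk is at least $ct^2N/n$. ∎

**Proof of Theorem 5.1.** Let $t=t_n$ and $u=t^{1/2}$. Write $Q_\lambda(a)$ and $\delta_\lambda(a)$ for the quantities corresponding to the shift $\Delta_j^0+a$.

*Upper bound.* The loss at $\lambda$ is at most
$$d_\lambda^2I\{\delta_\lambda(\hat a_j)\le t+u\}+\sum_{|a|\le M}\Big[\varepsilon_\lambda^2I\{Q_\lambda(a)>t^2\}+d_\lambda^2I\{Q_\lambda(a)\le t^2,\ \delta_\lambda(a)>t+u\}\Big].$$
Lemma A.1 holds for every value of the shifts. The first terms therefore sum to at most $(t+u)^2V^P(A)$, whatever the data. For fixed $a$,
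$$\sum_\lambda\min\{\delta_\lambda(a)^2,1\}\le3\sum_\lambda\min(d_\lambda^2,1).$$
By Proposition 3.1 and (A.2), the other terms have total expectation $o(t^2N)$.

*Lower bound.* By (A.1), there is a sequence $g$ that is feasible for $P$, is supported on $W_L$, and has objective at least $V^P(A)-2\tau_LN$. We take $d_\lambda=(t-u)x_\lambda^{1/2}$, with $x$ defined as follows.

If $p\ge2$, let $x_{j,k}=g_j$.

If $p<2$, first rotate the labels at scale $j$ by $s_j$, where $s_0=0$ and $s_j=2(\Delta_j^0+s_{j-1})$. This reduces the problem to $\Delta^0_j=0$. Place the index $(j,k)$ at the point $(k-1/2)2^{-j}$ of the circle $\mathbb R/\mathbb Z$. Let $I_j$ be the arc $(0,g_j)$ for even $j$, and $(1-g_j,1)$ for odd $j$. Consecutive arcs are disjoint.

Put $x_{j,k}=1$ if the point of $(j,k)$ is at distance more than $(2M+1)2^{-j}$ from the complement of $I_j$, and $x_{j,k}=0$ otherwise. The number of ones at scale $j$ lies between $g_j2^j-4M-3$ and $g_j2^j$. Every candidate parent of such an index lies in $I_j$, and so has $x=0$.

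In both cases $d$ lies in the ball, and $\delta_\lambda(a)\le t-u$ for all $\lambda$ and all $|a|\le M$. By Proposition 3.1(c), each coefficient is set to zero with probability at least $1-(2M+1)e^{-u^2/2}$. Hence
$$n\,\mathrm{MSE}^*(\hat f^P)\ge t^2\{V^P(A)-2\tau_LN-o(N)\}.$$
Now let $L\to\infty$.

For $\hat f^U$, use $V^U$ in both halves of the proof. When $p<2$, put the $\lfloor g_j2^j\rfloor$ ones at arbitrary locations. ∎

In the remaining proofs $t=t_n^*$, so that $\log N=\{1+o(1)\}t^2/2$.

**Proof of Theorem 6.1.** Write $t_j^2=2\log2^{j+1}$. By Proposition 3.1(a), the left side of (6.1) is at most
$$2J+\sum_j2^j(1+t_j^2/2)e^{-t_j^2/2}=O(\log^2n).$$
So BITCOT is quiet.

Let $u=t^{1/2}$, and note that $t_j\le ct$ for all $j$. By Proposition 3.1 and (A.2),
$$n\,\mathrm{MSE}(f,\hat f)\le\sum_\lambda d_\lambda^2I(\delta_\lambda\le t_j+u)+o(t^2N)$$
uniformly on the ball, where the sum runs over the indices in triples.

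By (A.1), the scales outside $W_L$ contribute at most $c\tau_Lt^2N$. On $W_L$ we have $t_j+u=\{1+o(1)\}t$. By Lemma A.1, these scales contribute at most $\{1+o(1)\}t^2V^T(A)$. Letting $L\to\infty$ gives the upper bound. The lower bound is a case of Theorem 6.2(a). ∎

For the lower bounds, replace each $Z_\lambda$ by $\langle z_\lambda,Y\rangle$, where $z_\lambda$ is either zero or a unit vector orthogonal to $e_\lambda$. This can be done without changing (6.1). For a pairing, $z_\lambda=e_{\pi(\lambda)}$, or $z_\lambda=0$ if $\pi(\lambda)=\lambda$. The next lemma uses a two-point argument of the kind in Brown and Low (1996) and Cai (2008).

**Lemma A.2.** *Let $\hat f$ be quiet, and fix $L$ and $\epsilon\in(0,1)$. Let $y$ be an array supported on the scales in $W_L$, with $|y_\lambda|\le1$, and put $d=(1-\epsilon)ty$. Then, uniformly in $y$,*
$$n\,\mathrm{MSE}(f,\hat f)\ge(1-\epsilon)^2t^2\sum_\lambda y_\lambda^2\,I\big(y_\lambda^2+\langle z_\lambda,y\rangle^2\le1\big)-o(t^2N).$$

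*Proof.* Let $B_n=n^{o(1)}\ge1$ bound the sum in (6.1). Call $\lambda$ good if its term in that sum is at most $B_n(\log n)/N$. At most $N/\log n$ indices are not good.

Let $\lambda$ be good, and suppose that its indicator above equals one. Put
$$d^0=d-d_\lambda e_\lambda-\langle z_\lambda,d\rangle z_\lambda.$$
Then $\|d-d^0\|\le(1-\epsilon)t$, and both $Y_\lambda$ and $Z_\lambda$ have mean zero under $d^0$. By Markov's inequality,
$$\alpha:=P_{d^0}(|\hat d_\lambda|>1)\le\exp[-\{1-o(1)\}t^2/2].$$
With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives
$$P_d(|\hat d_\lambda|>1)\le\Phi\{\|d-d^0\|+\Phi^{-1}(\alpha)\}\le\Phi(-\epsilon t/2)$$
for large $n$. Consequently,
$$E(\hat d_\lambda-d_\lambda)^2\ge(|d_\lambda|-1)_+^2\{1-\Phi(-\epsilon t/2)\}\ge d_\lambda^2-o(t^2).$$
Summing over the $O(N)$ indices with scales in $W_L$ completes the proof. ∎

**Lemma A.3.** *Let $\pi$ be a partial map on a set of $K$ points, and join $i$ to $\pi(i)$ whenever these differ.*

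(a) *If the graph has $K_o$ odd cycles, it has an independent set of size at least $(K-K_o)/2\ge K/3$.*

(b) *For $p<2$ and $0\le g\le1/2$, there is $x\in\{0,\frac12,1\}^K$ such that $x_i+x_{i'}\le1$ on every edge and*
$$\sum_ix_i^{p/2}\le K\kappa(g),\qquad\sum_ix_i\ge Kg-cK^{1/2}.$$

*Proof.* Each component has at most one cycle, and this is a cycle of $\pi$. Deleting one vertex from each odd cycle leaves a bipartite graph, which proves (a).

If $g\le1/3$, part (b) follows by putting $x=1$ on an independent set of size $\lfloor Kg\rfloor$. Otherwise write $g=\theta/2+(1-\theta)/3$ with $0<\theta\le1$.

We first break the graph into small pieces. From each component with more than $K^{1/2}$ vertices, delete one vertex of its cycle, if it has one. Root the resulting trees. Repeatedly delete a lowest vertex whose subtree has more than $K^{1/2}$ vertices, and set that subtree aside. In all, at most $2K^{1/2}$ vertices are deleted, and every remaining component has at most $K^{1/2}$ vertices.

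Choose a union $G$ of these components with $\theta K-2K^{1/2}\le|G|\le\theta K$. The other components contain at least $(1-\theta)K-2K^{1/2}$ vertices. By (a), they contain an independent set $S$ with
$$(1-\theta)K/3-cK^{1/2}\le|S|\le(1-\theta)K/3.$$
Put $x=1/2$ on $G$, $x=1$ on $S$, and $x=0$ elsewhere. The claims follow because $\kappa(g)=\theta2^{-p/2}+(1-\theta)/3$. ∎

**Proof of Theorem 6.2.** Choose $g$ feasible for $T$, supported on $W_L$, with objective at least $V^T(A)-2\tau_LN$. In each case we construct $x\ge0$ with $m_p(x_j^{1/2})\le\kappa(g_j)^{1/r}$, and take $y_\lambda=\pm x_\lambda^{1/2}$. Then $d=(1-\epsilon)ty$ lies in the ball for any choice of signs. We apply Lemma A.2, and let $n\to\infty$, then $L\to\infty$ and $\epsilon\to0$.

(b) If $p\ge2$, put $x_{j,k}=g_j$. If $p<2$, put $x_{j,k}=1/2$ at $\lfloor2^{p/2}g_j2^j\rfloor$ locations and zero at the others. In both cases $x\le1/2$, so all the indicators in Lemma A.2 equal one for any pairing. Moreover,
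$$\sum_\lambda x_\lambda\ge2^{r/2-1}\sum_j2^jg_j-O(L).$$

(a) For $p\ge2$ this is (b). For $p<2$, apply Lemma A.3(b) at each scale in $W_L$. All the indicators again equal one, and $\sum_\lambda x_\lambda\ge\sum_j2^jg_j-o(N)$.

(c) Take $x$ as in (b), with independent uniform signs. We use the theorem of Keller and Klein (2022): if $\sum_ia_i^2=1$ and the $s_i$ are independent uniform signs, then $P(|\sum_ia_is_i|\le1)\ge1/2$. The variable $\langle z_\lambda,y\rangle$ is a randomly signed sum with variance at most $1/2$. Hence $\langle z_\lambda,y\rangle^2\le1/2$ with probability at least $1/2$, and on this event the indicator at $\lambda$ equals one. Some choice of signs therefore makes the sum in Lemma A.2 at least $\frac12\sum_\lambda x_\lambda$.

For the last assertion, $z_\lambda=0$. Take $g$ nearly optimal for $U$ instead. Put $x_{j,k}=g_j$ if $p\ge2$, and put $\lfloor g_j2^j\rfloor$ ones at scale $j$ if $p<2$. ∎

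**Proof of Theorem 6.3.** Write $p=p_0$ and $K=2^{j_n}$. Suppose that, along a subsequence, at most $(1-\eta)K$ indices of scale $j_n$ lie in three-cycles within that scale, where $0<\eta\le1$. The graph induced on the scale then has at most $(1-\eta)K/3+\eta K/5$ odd cycles. By Lemma A.3(a), it has an independent set of size at least $(1/3+\eta/15)K$.

Since $p\beta>1$, we can choose $h\in(1/3,\,1/3+\eta/15]$ with $2^{1-p\beta}h<1/3$. Since $p<2$, we have $1/3<\kappa^{-1}(h)<h$. Pass to a further subsequence along which $n^{1/2}2^{-\beta j_n}/t$ converges, and choose $C$ so that $(A2^{-\beta j_n})^p\to h$.

Put $y=1$ at $\lfloor hK\rfloor$ points of the independent set, and $y=0$ elsewhere. For large $n$, the array $(1-\epsilon)ty$ lies in $b^\nu_{p,q}(C)$ for every $q$. Lemma A.2 gives
$$n\,\mathrm{MSE}^*(\hat f)\ge\{h-o(1)\}\,t^2K.\tag{A.5}$$

We now bound $V^T(A)$ for small $q$. Let $g$ be feasible, and put $b_j=2^{\beta j}\kappa(g_j)^{1/p}$. Since $g_j\le1$ and $p\beta>1$, we have $2^jg_j\le b_j^{1/\beta}$. The $l$-th largest $b_j$ is at most $l^{-1/q}A$. So all scales except one with the largest $b_j$ contribute at most
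$$A^{1/\beta}\sum_{l\ge2}l^{-1/(q\beta)},$$
and $A^{1/\beta}\le K$ for large $n$. The remaining scale $j$ contributes at most

- $K/4$ if $j<j_n$;
- $\{2^{1-p\beta}h+o(1)\}K\le K/3$ if $j>j_n$;
- $\{\kappa^{-1}(h)+o(1)\}K$ if $j=j_n$.

Therefore
$$V^T(A)\le\Big\{\kappa^{-1}(h)+\sum_{l\ge2}l^{-1/(q\beta)}+o(1)\Big\}K.$$
For a sufficiently small fixed $q$, the limit of the braces is less than $h$. With (A.5), this contradicts the hypothesis and proves the first assertion.

The second assertion follows from Theorem 6.2(a) on balls with $p\ge2$. On balls with $p<2$, repeat the proof of that part, applying Lemma A.3(b) only to the indices in three-cycles within each scale, and putting $x=0$ elsewhere. These indices have their partners among themselves, and they include all but $o(N)$ of the indices with scales in $W_L$. ∎
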